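# Complete graphical rules for the direction of selection bias in general-population and selected-sample treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can show that a selected-sample analysis may be biased, but investigators also need to know whether the estimate is too high or too low. We consider graphs in which any subset of the arrows, and of the additive interactions, has a known sign. We give rules that yield exactly the possible signs of internal bias, of net-external bias, of the bias relative to the general-population or selected-sample average treatment effect (ATE), and of the net treatment difference. The rules are read from a single-world intervention graph, involve only paths with at most one collider, and can be checked in polynomial time. They apply on the difference scale to any acyclic structural equation model with independent errors, finitely valued ordered variables, a binary treatment, and a selection indicator that affects no other variable. The analysis may condition on any covariates unaffected by treatment and outcome. The rules are complete when the numbers of values of variables other than treatment and selection are unrestricted: every sign they permit occurs in some model. The proof rests on a structure theorem for graphs containing both confounding and selection, and on a correlation inequality for selected samples.

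**Key words:** causal inference; collider stratification; correlation inequalities; direction of bias; signed graphs; single-world intervention graphs.

## Introduction

Mathur and Shpitser [1] distinguished 3 targets of a selected-sample analysis: the ATE in the general population, the ATE in the sample actually selected, and the net treatment difference. They split the bias for the first target into internal and net-external parts and gave a graphical condition under which each part vanishes. Often these conditions fail, and the variables that would restore them are unmeasured. The useful question is then the direction of the bias. A known direction turns the estimate into a bound, and it can exclude selection as the explanation of a finding.

Earlier work answers parts of this question. Wellman [3] introduced networks with signed arrows and signed additive interactions. VanderWeele and Robins [4] used signed arrows to sign covariances and confounding bias. Wellman and Henrion [5] determined when 2 causes of a common effect become negatively associated, and Druzdzel and Henrion [6] propagated such signs along paths. VanderWeele and Robins [7] gave sufficient conditions for the sign of a conditional covariance in terms of sufficient causes. Jiang and Ding [8] treated selection that depends on a binary exposure and a binary outcome. Nguyen et al [9] analyzed a catalog of small binary graphs. To our knowledge, no necessary and sufficient rule for the direction of selection bias is available in general graphs.

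We provide such rules, under the assumptions stated in the abstract. The graph may contain any number of unmeasured variables, confounding may coexist with selection, and the treatment may affect selection. No link function is assumed, and any sign may be left unknown. For each of 7 quantities, we show that the set of possible signs *equals* the set of signs of a few elementary structures in the graph. The bias is therefore signed whenever these structures agree, however they overlap, and it can take either sign whenever they disagree. Proofs are in Appendices S1–S4.

## Why the signs of arrows are not enough

Suppose that a randomized treatment $A$ has no effect on a binary outcome $Y$ of prevalence $1/2$, and that both promote selection. Let $r_{ay}$ be the probability of selection, with $r_{00}=0.1$ and $r_{10}=r_{01}=0.3$. The selected-sample risk difference is $-5/28$ if $r_{11}=0.4$, and $+1/52$ if $r_{11}=1$. Its sign is that of

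$$r_{11}r_{00}-r_{10}r_{01}=r_{00}(r_{11}-r_{10}-r_{01}+r_{00})-(r_{10}-r_{00})(r_{01}-r_{00}).$$

The first term on the right reflects additive interaction. The second reflects "explaining away," in which one cause of selection makes the other less likely. If the terms agree, the bias is signed [5, 8]. In a large graph, conditioning on selection also creates dependence among confounders and mediators, and it opens paths with many colliders. Our task is to find which of these complications can change the sign.

## Setting and notation

Let $G$ be a directed acyclic graph (DAG) containing a binary treatment $A$, an outcome $Y$, and a binary selection indicator $R$ with no children. Every variable takes finitely many real values. We assume a nonparametric structural equation model with independent errors, and write $V(a)$ for the value of $V$ when $A$ is set to $a$. A variable counts as its own ancestor and descendant.

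The analysis conditions on $Z=z$, where $Z$ contains no descendant of $A$, $Y$, or $R$. We assume $P(A=a,R=1,Z=z)>0$ for $a=0,1$.

### Estimands of interest

Suppressing the conditioning on $Z=z$, the 3 targets and the naive estimand are [1]

$$\begin{aligned}
\delta&=E[Y(1)]-E[Y(0)],\\
\delta_R&=E[Y(1)\mid R=1]-E[Y(0)\mid R=1],\\
\delta_{R(a)}&=E[Y(1)\mid R(1)=1]-E[Y(0)\mid R(0)=1],\\
\Delta_R&=E[Y\mid A=1,R=1]-E[Y\mid A=0,R=1].
\end{aligned}$$

### Decomposing the total bias

The total bias $B=\Delta_R-\delta$ is the sum of internal bias, $B_{\rm int}=\Delta_R-\delta_{R(a)}$, and net-external bias, $B_{\rm net}=\delta_{R(a)}-\delta$. It is also the sum of $\Delta_R-\delta_R$ and $\delta_R-\delta$, the type 1 and type 2 biases of Lu et al [2].

## Selection bias and signed graphical models

### Labels

Following Wellman [3], each arrow, and each pair of arrows into the same variable, carries a label $+$, $-$, or $?$. For a variable $V$, let $S_t(x)$ be the probability that $V\ge t$ when its parents are set to $x$.

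- The label $+$ on $P\to V$ means that every $S_t$ is nondecreasing in $P$.
- The label $+$ on the **interaction** of parents $P$ and $Q$ means that, for every $t$, $p'>p$, $q'>q$, and all values of the other parents,
$$S_t(p',q')-S_t(p',q)-S_t(p,q')+S_t(p,q)\ge0.$$

The label $-$ reverses these inequalities, and $?$ imposes nothing. For binary variables, the displayed quantity is the usual additive interaction contrast. A model obeying the labels is **compatible**. Individual-level monotonicity is not assumed.

A sign is **possible** for a quantity if the quantity is nonzero, with that sign, in some compatible model and stratum $z$. The numbers of values of variables other than $A$ and $R$ may vary between models.

### The graph to be checked

If $Z$ has no ancestors outside $Z$, simply delete $Z$. In general, call an ancestor of $Z$ together with its parents a *family*. Join 2 ancestors of $Z$ outside $Z$ if they share a family, and call the resulting components *classes*. Delete $Z$ and all arrows among its ancestors. Give each class a new common parent, with arrows labeled $?$. We call the result the *reduced graph*.

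Then form its single-world intervention template $G(a)$ [10]. The random node $A$ keeps the incoming arrows of the treatment, and the fixed node $a$ takes the outgoing ones. We keep the names $Y$ and $R$ in this graph. The node $a$ may occur on a path only as an endpoint.

### Elementary structures

Paths do not repeat vertices. A **trek** is a path without colliders. It consists of 2 directed paths, possibly of length zero, leaving a vertex called its **top**.

A **collider structure between $X$ and $X'$ with tail to $T$** has 2 parts. The first is a path
$$X\cdots P\to M\leftarrow Q\cdots X'$$
whose only collider is $M$. The second, the tail, is a directed path from $M$ to $T$ that meets the first only at $M$. We allow $X=P$, $X'=Q$, and $M=T$.

Table 1 assigns sets of signs to these structures. A label $?$ is given both values in turn.

**Table 1. Sets of signs.**

| Set | Elements |
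|---|---|
| $\mathcal T(X,X')$ | For each trek between $X$ and $X'$, the product of its arrow labels |
| $\mathcal E(X,X';T)$ | For each collider structure, its *explaining-away sign*: minus the product of the arrow labels on the path from $X$ to $X'$ |
| $\mathcal I(X,X';T)$ | For each collider structure, its *interaction sign*: the label of the interaction of $P$ and $Q$ on $M$, times the labels of all arrows of the path and tail except $P\to M$ and $Q\to M$ |
| $\mathcal D(X,X')$ | Both signs if some trek between $X$ and $X'$ is *distorted*, meaning that a vertex other than its top is an ancestor of $R$; otherwise none |
| $\mathcal S(X,X')$ | $\mathcal D(X,X')\cup\mathcal E(X,X';R)\cup\mathcal I(X,X';R)$ |

## Graphical rules for the direction of selection bias

**Theorem 1.** In the setting above, the set of possible signs of each quantity in Table 2 equals the set shown, computed in $G(a)$.

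**Table 2. Possible signs.** The product in row 5 is the set of pairwise products.

| Row | Quantity | Possible signs |
|---|---|---|
| 1 | $B_{\rm int}$ | $\mathcal T(A,Y)\cup\mathcal S(A,Y)$ |
| 2 | $B_{\rm net}$ | $\mathcal S(a,Y)\cup\mathcal I(a,R;Y)$ |
| 3 | $B$ | Union of rows 1 and 2 |
| 4 | $\Delta_R-\delta_R$ | $\mathcal T(A,Y)\cup\mathcal S(A,Y)\cup\mathcal S(a,Y)$ |
| 5 | $\delta_R-\delta$ | $\mathcal D(a,Y)\cup\mathcal I(a,R;Y)\cup[\mathcal I(a,A;Y)\cdot\mathcal T(a,R)]$ |
| 6 | $\delta_{R(a)}$ | $\mathcal T(a,Y)\cup\mathcal S(a,Y)$ |
| 7 | $\Delta_R$ | Union of rows 1 and 6 |

For example, the set $\{-\}$ in row 3 means that $\Delta_R\le\delta$ in every compatible model, strictly in some. In row 2, $\mathcal S(a,Y)$ records how treatment changes the composition of the sample, and $\mathcal I(a,R;Y)$ records how selection favors people with larger or smaller effects. Row 7 says exactly when the assumptions allow a harmful treatment to look protective. All sets can be computed in polynomial time (Appendix S4).

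The main ingredient is part (b) of the next theorem. Part (a) is a version of the covariance rule of VanderWeele and Robins [4].

**Theorem 2.** Let $X$ and $Y$ be distinct variables in a compatible model on any labeled DAG.

(a) $\operatorname{Cov}(X,Y)$ is zero or has a sign in $\mathcal T(X,Y)$.

(b) Let $R$ be a further binary variable with no children and $P(R=1)>0$. Then $\operatorname{Cov}(X,Y\mid R=1)$ is zero or has a sign in $\mathcal T(X,Y)\cup\mathcal S(X,Y)$.

Three consequences follow. The first concerns the conditions of Mathur and Shpitser. Their C1 states that $A$ and $Y$ are d-separated given $R$ and $Z$ in the template, and their C2 states that $Y$ and $R$ are d-separated given $Z$.

**Proposition 1.** Whatever the labels, $B$ vanishes in all compatible models if and only if both $B_{\rm int}$ and $B_{\rm net}$ do. When $Z$ is empty, $B_{\rm int}$ always vanishes if and only if C1 holds, and $B_{\rm net}$ always vanishes if and only if C2 holds or $A$ is an ancestor of neither $Y$ nor $R$ in $G$.

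**Proposition 2.** If all interactions are labeled $?$, then each of $B_{\rm net}$ and $\delta_R-\delta$ either always vanishes or can take both signs, even if every arrow is signed.

**Proposition 3.** Suppose that $Z$ has no ancestors outside $Z$, that $G(a)$ has no trek between $A$ and $Y$, and that no proper descendant of the treatment is an ancestor of both $Y$ and $R$. Suppose also that either

1. every arrow is labeled $+$ and every interaction $-$; or
2. after replacing $R$ by $1-R$, every arrow and every interaction is labeled $+$.

Then $\Delta_R\le\delta_R\le\delta$ and $\Delta_R\le\delta_{R(a)}\le\delta$.

Case 1 describes selection on having a disease when risks are at most additive. Case 2 describes selection on *not* having an event when risks are at least additive. It includes binary networks of main-effects models with nonnegative slopes that are log-linear, or logistic with risks at most $1/2$. It thus establishes the downward direction of "depletion of susceptibles" in such graphs of any size.

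## Examples

The first 2 graphs come from Mathur and Shpitser [1]. The labels are our own illustrative assumptions.

### Employee sick days

A workplace program $A$ lowers sick days $Y$ and raises retention $R$. A chronic condition $V$ raises $Y$ and lowers $R$. Suppose the program does more for people with the condition on both counts, so that the interaction is $+$ at $R$ and $-$ at $Y$.

Row 1 is empty. Both signs of $a\to R\leftarrow V\to Y$ are $+$, as is the interaction sign of $a\to Y\leftarrow V\to R$. Hence $\delta\le\delta_R\le\delta_{R(a)}=\Delta_R$. The analysis can only understate the causal reduction in sick days.

### COVID-19 vaccination

Risk aversion $V$ promotes vaccination $A$ and testing $R$. Contact with a case, $W$, promotes testing and infection $Y$. Vaccination prevents infection. Suppose that the 2 motives for testing are at most additive, and that vaccination prevents more infections among contacts. Both interactions are then $-$.

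Both signs of $A\leftarrow V\to R\leftarrow W\to Y$ are $-$, as is the interaction sign of $a\to Y\leftarrow W\to R$. Hence $\Delta_R\le\delta_R\le\delta$, and the analysis can only overstate the absolute protection.

### Paths that can and cannot be ignored

Consider $A\to R\leftarrow V_1\to M\leftarrow V_2\to Y$ together with $M\to R$. Let all arrows be $+$ and all interactions $-$. The displayed path is open given $R$, and explaining away at its 2 colliders suggests a positive association. Row 7 shows that this path can never prevail: $\Delta_R\le0$.

Distorted treks cannot be ignored. In $A\to Y\to R$, let $Y(0)$ be uniform on $\{0,10\}$ and $Y(1)$ uniform on $\{1,10\}$. Select with probability $1/4$ if $Y=0$ and $3/4$ otherwise. Both arrows are $+$ and there is no collider, yet $\delta=1/2$ and $\Delta_R=-2$.

## Additional results: other scales and effects of selection

**Proposition 4.** Rows 1, 4, 6, and 7 remain exact if every mean in the estimands is transformed by the same strictly increasing link, defined on an interval containing the values of $Y$.

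**Proposition 5.** Suppose that $R$ may have children, with the other assumptions unchanged. Let $\delta_r$ be the general-population ATE when $R$ is also set to 1 [1]. Rows 1, 2, 3, 6, and 7 remain exact if $\delta$ is replaced by $\delta_r$ and the arrows leaving $R$ are deleted.

## Discussion

Given qualitative knowledge of arrows and additive interactions, Theorem 1 determines everything that follows about the signs of the 7 quantities. When a direction is undetermined, the rules point to the structures responsible. These show which further assumption or measurement is needed.

Stronger knowledge can give stronger conclusions. If particular variables are known to be binary, the rules remain valid but may permit an unattainable sign. Rows 2 and 5 remain exact even in all-binary models when $Z$ has no ancestors outside $Z$ (Appendix S3). We have not treated assumptions about multiplicative interaction, so results that use them [5, 8, 9] complement ours. We have also not treated continuous variables, or ratio scales for rows 2, 3, and 5.

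## Appendix S1. Proof of Theorem 2

We use 2 standard results.

- *Harris's inequality* [11]: bounded nondecreasing functions of independent real random variables have nonnegative covariance.
- *Menger's theorem* [12]: 2 vertex sets are joined by 2 disjoint directed paths unless one vertex meets all directed paths from the first set to the second. Likewise, a vertex $V$ has directed paths to 2 other given vertices, sharing only $V$, unless one vertex other than $V$ meets all its paths to them.

Fixing some variables leaves a compatible model on the rest. Negating a variable flips the labels of the arrows and interactions involving it. This preserves the signs of a structure unless the variable is an endpoint or the end of the tail.

The first lemma is a vertex-disjoint form of Wellman's reduction rules [3]. Write $\Delta_i$ for a difference obtained by raising coordinate $i$.

**Lemma S1.** Let $h(x)$ be the mean of a variable $T$ when a set $K$ of variables is set to $x$. Let $i\ne j$ belong to $K$.

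(a) A nonzero $\Delta_i h$ has a sign of a directed path from $i$ to $T$ with no other vertex in $K$.

(b) A nonzero $\Delta_i\Delta_jh$ has an interaction sign of a collider structure $i\to\cdots\to M\leftarrow\cdots\leftarrow j$ with tail to $T$ and no other vertex in $K$.

*Proof.* Induct on the number of variables outside $K$. The case $T\in K$ is immediate. Otherwise, choose $V\notin K$ whose parents all lie in $K$, and let $h'$ be the function for $K\cup\{V\}$. Then
$$h=h'(\cdot,v_{\min})+\sum_{t>v_{\min}}S_tD_t,$$
where $D_t$ is the change in $h'$ when $V$ rises to $t$ from the preceding value. The discrete product rule gives
$$\begin{aligned}
\Delta_ih&=E_V[\Delta_ih']+\sum_t(\Delta_iS_t)D_t,\\
\Delta_i\Delta_jh&=E_V[\Delta_i\Delta_jh']+\sum_t\big[(\Delta_i\Delta_jS_t)D_t+(\Delta_iS_t)(\Delta_jD_t)+(\Delta_jS_t)(\Delta_iD_t)\big].
\end{aligned}$$
Here $E_V$ averages over $V$ given $x$. A factor involving $D_t$ is evaluated at the raised value of each coordinate differenced in $S_t$.

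A nonzero sum shares its sign with some term, and the induction hypothesis applies to each difference of $h'$. A factor $\Delta_iS_t$ or $\Delta_jS_t$ prepends an arrow into $V$. The factor $\Delta_i\Delta_jS_t$ makes $V$ the collider, and $D_t$ supplies its tail. Disjointness holds because the structures for $h'$ meet $K\cup\{V\}$ only at their starting vertices. ∎

The second lemma is the correlation inequality needed when 2 groups of variables both affect selection.

**Lemma S2.** Let $I,J$ take values in $\{1,\dots,n\}$, and let $w\ge0$ be a bounded random variable. For each $k<n$, put $\tilde I_k=1\{I>k\}-P(I>k)$, and define $\tilde J_k$ likewise. Suppose that
$$E[\tilde I_k1\{J=k\}w]\ge0,\qquad E[\tilde J_k1\{I=k\}w]\ge0,\qquad E[\tilde I_k\tilde J_kw]\le0.\tag{1}$$
Write $\pi(F)=E[w1_F]$ and $d_k=\pi(I=J=k)$. Then
$$\sum_{k<l}d_kd_l\le\pi(I>J)\,\pi(I<J).$$

*Proof.* Let $U_k=\pi(I>J,\ J\le k)$ and $L_k=\pi(J>I,\ I\le k)$, so that $U_0=L_0=0$. It suffices to prove
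$$d_k\,\pi(I>k,J>k)\le U_kL_k-U_{k-1}L_{k-1}\tag{2}$$
and sum over $k$. The right side is nonnegative, so assume the left side is positive. The odds $\alpha=P(I>k)/P(I\le k)$ and $\beta=P(J>k)/P(J\le k)$ are then finite.

The first 2 inequalities in (1) give
$$U_k-U_{k-1}\ge\alpha d_k,\qquad L_k-L_{k-1}\ge\beta d_k.$$
The third gives
$$\begin{aligned}\pi(I>k,J>k)&\le\beta\,\pi(I>k,J\le k)+\alpha\,\pi(I\le k,J>k)-\alpha\beta\,\pi(I\le k,J\le k)\\&\le\beta U_k+\alpha L_k-\alpha\beta d_k.\end{aligned}$$
The left side of (2) is therefore at most $U_kL_k-(U_k-\alpha d_k)(L_k-\beta d_k)$, which is at most the right side. ∎

### Proof of the theorem

Attach to $X$ a child equal to $X$, and to $Y$ a child equal to $\pm Y$, and use these children as the endpoints. We may thus assume that $X$ and $Y$ have no children and that the relevant set of signs does not contain $-$. We must show that the covariance is nonnegative. Let $\mathcal A$ be the set of ancestors of $X$ or $Y$.

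**Step 1: hubs and cells.** Call $X$, $Y$, and the tops of treks between them *hubs*. If $V\in\mathcal A$ is not a hub, Menger's theorem gives another vertex lying on all directed paths from $V$ to $\{X,Y\}$. The last such vertex, $c(V)$, is a hub, since otherwise there would be a later one. A vertex preceding $c(V)$ on such a path reaches $\{X,Y\}$ only through $c(V)$, so it is not a hub. Thus $c(V)$ is the first hub on every such path.

The *cell* of a hub $C$ consists of $C$ and all $V$ with $c(V)=C$. The cells partition $\mathcal A$, and arrows between cells start at hubs. Moreover:

> (∗) Any 2 distinct hubs have disjoint directed paths to $X$ and $Y$, in some order. Apart from their first vertices, these paths avoid both cells.

Indeed, no vertex other than a hub itself meets all of that hub's paths to $\{X,Y\}$, so Menger's theorem applies. A path cannot re-enter its own cell, by acyclicity. If it entered the other cell, it would pass through the other hub.

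**Step 2: orientation.** A *link* is a directed path from one hub to another with no hub in between. Its interior lies in the cell of its endpoint. Every hub $C\notin\{X,Y\}$ has links to at least 2 different hubs. By (∗), any 2 links from $C$ to different hubs extend to a trek between $X$ and $Y$ with top $C$. This has 2 consequences.

First, every proper descendant of a hub within $\mathcal A$ is a noninitial vertex of a link. It therefore lies on a trek between $X$ and $Y$ of which it is not the top.

Second, all directed paths from a given hub to $\{X,Y\}$ have one common sign. To see this, use induction in reverse topological order. To each link from $C$, assign its sign times the common sign of its endpoint. Links to different hubs receive the same value, because every trek is positive. Since at least 2 endpoints occur, all links from $C$ receive the same value.

Each descendant of a hub within $\mathcal A$ then also has a common sign. Negate those whose sign is $-$. Now every arrow within $\mathcal A$ leaving a descendant of a hub is labeled $+$.

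**Step 3: a monotone representation.** Only the joint law matters, so generate each variable as the conditional quantile of an independent uniform error. Let $\omega_C$ collect the errors in the cell of $C$. By Step 2,
$$C=\phi_C(\text{earlier hubs},\omega_C),$$
where $\phi_C$ is nondecreasing in the earlier hubs. The law of $C$ is therefore stochastically increasing in them. Without changing the joint law of the hubs, we may instead generate $C$ as a nondecreasing function of the earlier hubs and a single uniform variable $\xi_C$. Doing so for all hubs and applying Harris's inequality proves part (a).

For part (b), call a hub *exposed* if its cell contains an ancestor of $R$. There is no distorted trek, so by Step 2 no ancestor of $R$ in $\mathcal A$ is a proper descendant of a hub. Hence the ancestors of $R$ in the cell of $C$ have all their own ancestors in that cell, and they are functions of $\omega_C$ alone.

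Use the variables $\xi_C$ for unexposed hubs only. The vector $\xi$ is independent of $R$ and the remaining errors jointly, and $X,Y$ are nondecreasing in $\xi$. By Harris's inequality, $E[X\mid\xi,R=1]$ and $E[Y\mid\xi,R=1]$ have nonnegative covariance. By the law of total covariance, it remains to prove
$$\operatorname{Cov}(X,Y\mid\xi,R=1)\ge0.\tag{3}$$
If at most one hub is exposed, then for fixed $\xi$ both variables are nondecreasing functions of a single variable, and (3) follows. Assume from now on that at least 2 are exposed.

**Step 4: exactly 2 hubs are exposed.** An *exit* is a vertex of $\mathcal A$ with a directed path to $R$ whose other vertices lie outside $\mathcal A$. By Step 3, every exposed cell contains an exit. A *route* from an exposed hub is a trek, possibly of length zero, from the hub to an exit in its cell, followed by such a directed path. The trek stays inside the cell.

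Take routes from 2 different hubs, and let $M$ be their first common vertex. Extend their portions up to $M$ by the paths in (∗). This gives a path between $X$ and $Y$ whose only collider is $M$, and the remainder of either route is a valid tail.

The interaction signs with both tails are $+$, so the 2 remainders have the same sign. The explaining-away sign is $+$, so the portions up to $M$ have opposite signs. Thus any 2 routes from different hubs have opposite signs, and neither contains a $?$.

It follows that exactly 2 hubs are exposed. Call them $C_1,C_2$ in topological order, with errors $\omega_1,\omega_2$. All routes from $C_1$ have one sign $\rho$, and all routes from $C_2$ have sign $-\rho$. In particular, all treks between an exit $i$ and its hub have one sign $\tau_i$.

Let $E_k$ be the vector of exits in cell $k$, each multiplied by its $\tau_i$. Let $w(E_1,E_2)$ be the probability of selection when the exits are set to these values. Lemma S1 with $K=\mathcal A$ gives:

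> (i) $\rho w$ is nondecreasing in $E_1$ and nonincreasing in $E_2$. Every mixed difference of $w$ in one coordinate of $E_1$ and one of $E_2$ is nonnegative.

For the last assertion, extend a structure from Lemma S1(b) to $X$ and $Y$ as above, and use its positive interaction sign.

Call an event of the form $\{\phi_{C_k}(x,\omega_k)\ge t\}$, with $x$ and $t$ fixed, an *upper event* of cell $k$. Then:

> (ii) An upper event of cell $k$ has nonnegative covariance with every nondecreasing function $h(E_k)$.

To prove (ii), fix the earlier hubs at $x$. Add a binary child of the exits with success probability $1/2+\varepsilon h(E_k)$, for small $\varepsilon>0$, and add the child $1\{C_k\ge t\}$ of $C_k$. All treks between the new variables are positive, so part (a) applies.

**Step 5: reduction to Lemma S2.** Fix $\xi$. Then $C_1$ is a function of $\omega_1$, and $C_2$ is a function of $(C_1,\omega_2)$ that is nondecreasing in $C_1$. Both $X$ and $Y$ are nondecreasing functions of $(C_1,C_2)$. By bilinearity, it suffices to prove (3) for $f=1\{X\ge s\}$ and $g=1\{Y\ge t\}$.

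For each value $c$ of $C_1$, let $F_c$ and $G_c$ be the sets of $\omega_2$ giving $f=1$ and $g=1$, respectively. These upper events increase with $c$. For a given $c$ they are nested, because both are threshold events for $C_2$.

Split the values of $c$ into consecutive runs $1,\dots,n$ on which the inclusions $F_c\supseteq G_c$ and $F_c\subseteq G_c$ alternate. For $0<k<n$, let $H_k$ be the larger of the 2 events at the last value of run $k$. Let $H_0$ be empty and $H_n$ be the whole space. The larger event at the end of one run is contained in the smaller event at the start of the next. Therefore
$$H_{k-1}\subseteq F_c\cap G_c\subseteq F_c\cup G_c\subseteq H_k\qquad\text{for }c\text{ in run }k.$$

Let $I$ be the run containing $C_1$, and let $J=k$ on $H_k\setminus H_{k-1}$. If $I>J$, then $f=g=1$. If $I<J$, then $f=g=0$. The events $f>g$ and $f<g$ require $I=J$, with opposite parities of the common value.

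Suppose $\rho=+$. Both $\{I>k\}$ and $\{J\le k\}$ are upper events. Conditioning on the errors of the other cell, (i) and (ii) give the first 2 inequalities in (1). They also show that $E[\tilde I_kw(E_1,e_2)]$ is nondecreasing in $e_2$. Applying (ii) to this function gives the third inequality. If $\rho=-$, the same argument applies to $n+1-I$ and $n+1-J$.

In either case, Lemma S2 yields
$$\pi(f>g)\,\pi(f<g)\le\sum_{k<l}d_kd_l\le\pi(f=g=1)\,\pi(f=g=0).$$
Since $\pi$ is proportional to the selected law, this proves (3). ∎

## Appendix S2. No other signs are possible in Theorem 1

Given $Z=z$, the law of the ancestors of $Z$ factorizes over the classes, and the errors of the other variables are unaffected. Let each new common parent encode the values of its class. This gives a compatible model on the reduced graph with the same estimands, so we may take $Z$ to be empty.

By consistency,
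$$B_{\rm int}=\sum_{a=0}^1\frac{\operatorname{Cov}(A,Y(a)\mid R(a)=1)}{P(A=a\mid R(a)=1)}.\tag{4}$$
Theorem 2 gives row 1.

If $\mathcal D(a,Y)$ is nonempty, all other rows contain both signs and there is nothing to exclude. Otherwise, the proper descendants of $A$ that are ancestors of $Y$ form a set $D_Y$ disjoint from the corresponding set $D_R$. Substitute $a$ for the treatment in the equations of $D_Y$, and $a'$ in those of $D_R$. This produces $(A,Y(a),R(a'))$ within one compatible model. Put $m(a,a')=E[Y(a)\mid R(a')=1]$. Each of the following quantities is zero or has a sign in the stated set.

1. $\operatorname{Cov}(A,Y(a)\mid R(a')=1)$: the set in row 1.
2. $m(a,1)-m(a,0)$: the set $\mathcal S(a,Y)$.
3. $\operatorname{Cov}(Y(1)-Y(0),R(0))$: the set $\mathcal I(a,R;Y)$.
4. $\operatorname{Cov}(Y(1)-Y(0),R)$: the set in row 5.

Claim 1 is Theorem 2(b). For claim 2, replace $a'$ by an independent fair coin, and apply Theorem 2(b) to the coin and $Y(a)$. There is no trek between them.

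For claims 3 and 4, let $W$ be the nondescendants of $A$, and put $\theta(W)=E[Y(1)-Y(0)\mid W]$. Because $D_Y$ and $D_R$ are disjoint, we may replace $Y(1)-Y(0)$ by $\theta(W)$ in both covariances. By Lemma S1(b), a nonzero $\Delta_j\theta$ has an interaction sign of a structure between $a$ and $j$, with tail to $Y$ and all other vertices in $D_Y$.

Add a binary variable with success probability $1/2+\varepsilon\theta(W)$, label its arrows by these signs, and apply Theorem 2(a). A trek from this variable to $R$ avoids $D_Y$, so it can be joined to the corresponding structure. If the trek avoids $A$, we obtain a sign in $\mathcal I(a,R;Y)$. For the factual $R$, it may also pass through $A$, which gives a sign in $\mathcal I(a,A;Y)\cdot\mathcal T(a,R)$. This proves both claims.

Rows 2 and 5 now follow from
$$B_{\rm net}=m(1,1)-m(1,0)+\frac{\operatorname{Cov}(Y(1)-Y(0),R(0))}{P(R(0)=1)},\qquad \delta_R-\delta=\frac{\operatorname{Cov}(Y(1)-Y(0),R)}{P(R=1)}.$$
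Row 6 follows from claim 2, Lemma S1(a), and
$$\delta_{R(a)}=m(1,1)-m(1,0)+E[\theta(W)\mid R(0)=1].$$
Rows 3 and 7 follow by adding $B_{\rm int}$.

For row 4, let $e_a=E[Y(a)\mid A=1,R=1]-E[Y(a)\mid A=0,R=1]$. Then
$$\Delta_R-\delta_R=P(A=0\mid R=1)\,e_1+P(A=1\mid R=1)\,e_0,\tag{5}$$
and
$$\begin{aligned}e_a={}&\{E[Y(a)\mid A=1,R(1)=1]-m(a,1)\}+\{m(a,1)-m(a,0)\}\\&+\{m(a,0)-E[Y(a)\mid A=0,R(0)=1]\}.\end{aligned}$$
Claim 1 signs the outer terms, and claim 2 signs the middle term. ∎

## Appendix S3. Every listed sign is possible in Theorem 1

We first work in the reduced graph. Choose a structure and resolve its labels $?$ as desired. Make all other arrows inactive, so that the child ignores that parent. This is compatible with every label.

Code binary variables as $\pm1$. A variable with no active parent is a fair coin. A variable $V$ with one active arrow $P\to V$, labeled $s$, satisfies $E[V\mid P]=sP/4$. At a collider with arrow labels $s_P,s_Q$ and interaction label $\iota$, take
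$$E[M\mid P,Q]=(s_PP+s_QQ+\gamma PQ)/4,\qquad\gamma\in\{0,\iota/2\}.$$
These choices are compatible and satisfy the positivity assumption.

**Treks and collider structures between the treatment and $Y$.** For a trek, $R$ is independent of all other variables, and $\operatorname{Cov}(A,Y\mid R=1)$ has the sign of the trek.

For a collider structure with tail to $R$, put $x=E[AP]$, $y=E[YQ]$, and $E[R\mid M]=\lambda M$. The selected law has density $1+R$, so
$$\operatorname{Cov}(A,Y\mid R=1)=\frac{\lambda xy}{4}\Big(\gamma-\frac{\lambda s_Ps_Q}{4}\Big).$$
Taking $\gamma=0$ gives the explaining-away sign. Since $|\lambda|\le1$, taking $\gamma=\iota/2$ gives the interaction sign.

**Distorted treks.** We must also obtain the sign opposite to that of the trek. Choose a vertex $M$ other than the top, with a directed path to $R$ that meets the trek only at $M$. Then $M$ is neither the treatment nor $R$. Let $P\to M$ be the incoming arrow on the trek, labeled $s$. By negating $M$ if necessary, assume that the path to $R$ is positive.

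Let $M$ be uniform on $\{1,3\}$ if $sP=-1$, and uniform on $\{2,3\}$ if $sP=1$. Let the path to $R$ respond to the indicator of $M\ge2$. Let the rest of the trek respond to the indicator of $M=3$. If $M=Y$, instead give its levels the values $0,\eta,1$, for small $\eta>0$.

After selection, the probability that $M=3$ exceeds $1/2$ when $sP=-1$ and equals $1/2$ when $sP=1$. The sign of the covariance is thus reversed.

In these constructions, if the structure ends at the random node $A$, then $\delta=\delta_R=\delta_{R(a)}=0$. If it ends at $a$, then $\Delta_R=\delta_{R(a)}$. For a collider structure ending at $a$, we also have $\delta=\delta_R=0$. This realizes rows 1, 6, and 7, and all entries of rows 2–4 except those treated next.

**The set $\mathcal D(a,Y)$ in rows 2–5.** Let $M$ be the last proper descendant of $A$, in a topological order, that is an ancestor of both $Y$ and $R$. Choose directed paths from $A$ to $M$, from $M$ to $Y$, and from $M$ to $R$. They meet only at $M$. Along them, let every arrow except those into $M$ and $R$ copy or negate its parent.

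Code $M$ as $0/1$, in the orientation that permits $P(R=1\mid M)=(1+M)/3$. Let $A$ be a fair coin. Up to changes of coding that multiply all 4 estimands by the same nonzero constant, we may take $Y=M$ and $M(a)=1\{U\le p_a\}$, with $U$ uniform and $p_0<p_1$. Direct calculation gives:

| $(p_0,p_1)$ | $\delta$ | $\delta_R$ | $\delta_{R(a)}=\Delta_R$ |
|---|---|---|---|
| $(0,1/2)$ | $1/2$ | $3/5$ | $2/3$ |
| $(1/2,1)$ | $1/2$ | $3/7$ | $1/3$ |

Each quantity in rows 2–5 takes both signs.

**Tails to $Y$.** We may now assume that $\mathcal D(a,Y)$ is empty. Activate a structure in $\mathcal I(a,R;Y)$, or a structure in $\mathcal I(a,A;Y)$ together with a directed path from $a$ to $R$. The latter path meets the structure only at $a$. Take $\gamma=\iota/2$.

Then $E[Y(1)-Y(0)\mid Q]$ is affine in $Q$. Its slope has the sign of $\iota$ times the signs of the tail and of the path from $a$ to $P$. Given $Q$, the effect is independent of $R$, and $\operatorname{Cov}(Q,R)$ has the sign of the active trek between them. So $\delta_R-\delta$ has the required sign. For $\mathcal I(a,R;Y)$ we also have $\Delta_R=\delta_{R(a)}=\delta_R$, which covers rows 2 and 3.

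The constructions for rows 2 and 5 use only binary variables.

**Restoring the covariates.** If the structure uses no new common parent, make all arrows among the ancestors of $Z$, and all arrows leaving $Z$, inactive. This reproduces the model in $G$.

Otherwise, each new parent used is the top of a segment $i\leftarrow\cdot\to j$. A trek through such a parent already has both signs, so it need not be distorted. We may also assume that no third member $k$ of the class is used. That could happen only in a collider structure between $A$ and $Y$, with $k$ the top on the other side of the collider. In that case the new parent and $k$ lie on a trek between $A$ and $Y$ having both signs, and we use that trek instead.

It therefore suffices to make each such pair $(i,j)$, given $Z=z$, a pair of fair $\pm1$ variables with a prescribed correlation, independently across classes. Choose a path from $i$ to $j$ in their class whose consecutive members share a family. For each consecutive pair $u,v$, introduce a factor $1+\kappa_{uv}x_ux_v$, where $|\kappa_{uv}|\le1$ and the product of the $\kappa_{uv}$ is the prescribed correlation. Assign each factor to a family containing its pair. Let $\psi_V$ be the product of the factors assigned to the family of $V$. The law proportional to $\prod_V\psi_V$ has the required properties.

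Give each ancestor of $Z$ the extreme values $\pm2$. Give it also the middle value $0$ if it belongs to $Z$, and the middle values $\pm1$ otherwise. If all parents of $V$ have middle values, give each middle value of $V$ probability $\varepsilon\psi_V$. Otherwise, give the middle values probability zero. Let
$$P(V=2\mid x)=\tfrac12+\eta\sum_Ps_Px_P+\eta^2\sum_{P<Q}\iota_{PQ}x_Px_Q,$$
where the coefficients are the labels, with each $?$ resolved arbitrarily. Put the remaining mass on $-2$.

For small $\eta>0$, all first and mixed differences of this function have the required strict signs. For small enough $\varepsilon>0$, so do those of every nontrivial $S_t$. The model is thus compatible. The event that all members of $Z$ equal $0$ forces all their ancestors to middle values, with conditional law proportional to $\prod_V\psi_V$. Finally, let the other variables treat $\pm2$ as $\pm1$ and ignore $Z$. This reproduces the required estimands. ∎

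## Appendix S4. Remaining proofs

**Computation.** After choosing the tops, the collider, and its 2 parents, a structure consists of at most 5 directed paths with prescribed endpoints that are otherwise disjoint. Fortune et al [13] find a fixed number of such paths in a DAG in polynomial time, by a reachability search that traces all the paths arrow by arrow. Storing one sign per path multiplies the number of states by a constant. The same search finds treks through a specified vertex.

**Proposition 1.** The first claim is row 3. Sufficiency of C1 and C2 is shown in [1], and $B_{\rm net}=0$ if $A$ affects neither $Y$ nor $R$.

Suppose C1 fails. If there is a trek between $A$ and $Y$, row 1 is nonempty. Otherwise their sets of ancestors among the random nodes are disjoint, and each contains an ancestor of $R$. Follow a directed path to $R$ from each set, starting at its last vertex in that set. Their first common vertex is the collider of a structure between $A$ and $Y$, so row 1 is again nonempty.

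Suppose C2 fails, so that there is a trek between $Y$ and $R$. If $a$ has a directed path to $Y$ or $R$, consider its first vertex on the trek. If that vertex is the top, $\mathcal D(a,Y)$ is nonempty. Otherwise it is the collider of a structure in row 2.

**Proposition 2.** If row 2 or row 5 is nonempty, then so is one of its sets $\mathcal D$ or $\mathcal I$, or the product in row 5. Each of these then contains both signs.

**Proposition 3.** The sets $\mathcal T(A,Y)$, $\mathcal D(A,Y)$, and $\mathcal D(a,Y)$ are empty, and every explaining-away sign in rows 1–5 is $-$. In case 1, every interaction sign is $-$ and every directed path is $+$. In case 2, each interaction sign or product in these rows has exactly one negative factor, which is an arrow into $R$ or the interaction at $R$. So rows 1–5 are subsets of $\{-\}$.

**Proposition 4.** Each summand of (4) and (5) compares 2 means for a single treatment level, so an increasing link preserves its sign. The same holds for the quantities in rows 6 and 7. In the constructions for rows 1 and 4, either the target is zero or one treatment level has a constant outcome. Their signs therefore survive the link, after rescaling $Y$ into its domain.

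**Proposition 5.** Substitute 1 for $R$ in the equations of its children. This gives a compatible model on the graph without those arrows, and every such model arises in this way. The substitution preserves $\Delta_R$ and $\delta_{R(a)}$, and the new $\delta$ is the original $\delta_r$. Apply Theorem 1. ∎
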